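\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{An Exact Overflow Formula at Every SNR for Constant-Rate Transmission below Ergodic Capacity over I.I.D. Rayleigh, Rician and Nakagami Block Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite buffer that feeds a constant-rate stream into a fading channel loses packets. Dong and Fan computed the overflow probability for block Rayleigh fading under a low SNR (signal-to-noise ratio) approximation that makes the service memoryless, and left general fading open. This paper removes the approximation. For i.i.d. block fading, every SNR, every rate below ergodic capacity and every buffer size $K\ge1$, the overflow probability is expressed exactly through two Fredholm determinants whose kernels are built from the infinite-buffer queue. The service per block need only have a density with bounded self-convolution, which covers Rayleigh, Rician and Nakagami fading. For exponential service the determinants reduce to the formula of Dong and Fan. The stationary queue length distribution and the average delay are also obtained. For Nakagami-$m$ fading with $m\ge1$, including Rayleigh fading, the determinants are evaluated as absolutely convergent series over the zeros of one explicit entire function, with truncation bounds. For these channels, the low SNR formula at the same load is shown to be an upper bound at every SNR, too large by a factor that grows exponentially with $K$.
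\end{abstract}

\section{Introduction}
A Gaussian channel of bandwidth $W$ and SNR $\rho$ carries $W\ln(1+\rho)$ nats per second \cite{Shannon}. Since this rate is available at all times, a slower constant-rate source never builds up a backlog. Under fading the available rate is random. Data must be stored during deep fades, and some of it is lost when the storage is finite.

\subsection{Physical layer descriptions: capacity}
For a power gain $\gamma$ known at the receiver and a fixed transmit power, the ergodic capacity is $C_e=W\E\ln(1+\rho\gamma)$ \cite{GV}. Outage capacity uses a quantile in place of the mean \cite{OSW}. Neither number tells how much of a stream of rate $R<C_e$ is lost at a buffer of given size.

\subsection{Cross layer descriptions: tail bounds and queueing formulas}
Most cross layer results concern the tail of an infinite buffer. Effective capacity gives its decay rate \cite{WN}. Network calculus and Lundberg inequalities give bounds \cite{ALB,SJ}, and Fan \emph{et al.} recently constructed a hierarchy of bounds that converges to the tail \cite{FanEtAl}. These results do not determine the loss at a finite buffer, where each rejected packet alters the later backlog.

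Motivated by a question of Berry and Gallager \cite{BG}, Dong and Fan \cite{DF} studied the finite buffer itself. They approximated the service of a Rayleigh block at low SNR by an exponential variable. For the load $\theta=R/C_e<1$ they obtained the overflow probability
\begin{equation}\label{eq:DF}
P_K^{\rm low}=\frac{(1-\theta)\varphi_K}{1-\theta\varphi_K},\qquad
\varphi_K=(1-\theta)\sum_{j\ge1}\frac{(j\theta)^{K+j}}{(K+j)!}e^{-j\theta}.
\end{equation}
They noted that their argument fails at higher SNR and for other fading laws, where they suggested techniques such as quantization, and they left the general problem open.

If time is measured by accumulated service, the link is a finite-capacity $GI/D/1$ queue. Formula (\ref{eq:DF}) is its Poisson case, for which such formulas go back to Keilson \cite{Keilson}; see also \cite{BrunGarcia}. Finite matrix methods handle phase-type laws \cite{Neuts} and, in recent work on transient behavior, spectrally one-sided Markov additive input \cite{MRS}. The Shannon rate of a Rayleigh block has a doubly exponential tail, so it is not of phase type at any SNR. Stadje \cite{Stadje} treats time-dependent distributions of the general finite-capacity queue. We know of no earlier exact counterpart of (\ref{eq:DF}) at positive SNR.

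\subsection{Overview of this paper}
Two difficulties appear once the service is not memoryless.
\begin{enumerate}
\item[1)] The number of packets is no longer a Markov chain, and the finite-buffer law need not be proportional to the infinite-buffer law.
\item[2)] For Rayleigh fading, the characteristic equation of the queue has infinitely many roots in both half-planes, so neither Wiener--Hopf factor is rational.
\end{enumerate}

The key observation is that a rejection moves the backlog back by exactly one packet. It therefore acts as convolution with a first difference, which can be absorbed into the Wiener--Hopf factors. What remains is an equation on $(K,\infty)$ with an exponentially decaying kernel that does not depend on $K$. For i.i.d. blocks, $\theta<1$ and $K\ge1$, the contributions are as follows.
\begin{enumerate}
\item[\textit{a)}] At every SNR, and for every service density with bounded self-convolution, the stationary queue length distribution and the average delay are determined (Theorem \ref{th:law}, Proposition \ref{pr:delay}).
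\item[\textit{b)}] Under the same assumptions, the overflow probability is given exactly by two determinants (Theorem \ref{th:main}). Formula (\ref{eq:DF}) is a rank-one case.
\item[\textit{c)}] For Nakagami-$m$ fading with $m\ge1$, including Rayleigh fading, the determinants are evaluated at every SNR as series over the characteristic roots, with error bounds (Theorem \ref{th:series}).
\item[\textit{d)}] For these channels, (\ref{eq:DF}) is proved to be an upper bound with the wrong exponent at every positive SNR (Theorem \ref{th:compare}).
\end{enumerate}

Several tools are borrowed. Wiener--Hopf methods for walks with two boundaries go back to Kemperman \cite{Kemperman}. Forming a kernel from the ratio of the two factors and its reciprocal is the idea behind the Geronimo--Case--Borodin--Okounkov identity and its continuous version \cite{GC,BO,BC}. Kuznetsov and Peng \cite{KP} obtained the product over right half-plane roots, and asymptotics of those roots, for L\'evy processes with bounded positive jumps. The corresponding steps below are random walk versions of theirs.

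Section \ref{sec:model} describes the system. Section \ref{sec:inf} builds the kernel from the infinite-buffer queue, and Section \ref{sec:fin} solves the finite-buffer model. Section \ref{sec:ray} treats Rayleigh and Nakagami channels. Numerical results and conclusions are given in Sections \ref{sec:num} and \ref{sec:con}.

\section{System Model}\label{sec:model}
We use the link of \cite{DF}. Blocks have length $T_B$, the power gains $\gamma_n$ are i.i.d. with mean one, and $\rho>0$ is the average received SNR. One packet of $RT_B$ nats arrives at the start of each block, and packets are sent in order of arrival. With $r=R/W$, block $n$ can serve
\begin{equation}
s_n=r^{-1}\ln(1+\rho\gamma_n)
\end{equation}
packets. Write $s$ for a generic $s_n$, $S_n=s_1+\dots+s_n$, and $\theta=1/\E s=R/C_e$. We assume throughout:
\begin{enumerate}
\item[(A1)] $\theta<1$ and $\Pr\{s<1\}>0$;
\item[(A2)] $s$ has a density $f$, and $f*f$ is bounded.
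\end{enumerate}
The second part of (A1) only excludes channels on which no backlog forms. Rayleigh, Rician and Nakagami-$m$ fading ($m\ge1/2$) satisfy (A2) at every SNR, because $f(x)\le Cx^{-1/2}e^{-x}$. Here and below, $C$ denotes constants that may depend on the channel and the rate, but not on $K$.

Let $Q_n$ be the real-valued backlog, in packets, that packet $n$ finds. The packet is admitted if $Q_n\le K$ and is rejected entirely otherwise, so
\begin{equation}\label{eq:rec}
Q_{n+1}=\big(Q_n+\mathbf 1\{Q_n\le K\}-s_n\big)^+ .
\end{equation}
For integer $K$, this means $K$ waiting places besides the packet in transmission. It is the convention under which (\ref{eq:DF}) is exact for exponential service (Corollary \ref{co:low}). We allow every real $K\ge1$. The \emph{overflow probability} $P_K$ is the long-run fraction of rejected packets.

\section{Queueing Model Formulation: Infinite-Buffer Case}\label{sec:inf}
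\subsection{The random walk and its factorization}
Products and powers of measures denote convolutions, $\delta_x$ is the unit mass at $x$, and $\hat X(z)=\int e^{zx}X(dx)$. Let $F$ be the law of $1-s$, and put
\[
\Phi=\delta_0-F,\qquad \Delta=\delta_0-\delta_{-1}.
\]
By (A1) and convexity, $\hat F(\eta)=1$ has exactly one positive solution $\eta$. Fix $c\in(0,\eta)$. All convolutions are taken in the commutative Banach algebra $\mathcal M$ of locally finite signed measures with $\int e^{cx}|X|(dx)<\infty$. Such measures have finite variation on every half-line $[x,\infty)$.

The stationary backlog of the infinite buffer has the law $\Omega$ of $\sup_{n\ge0}(n-S_n)$. Let $G_+$ be the defective law of the first strictly positive value of the walk $n-S_n$, $n\ge1$, and let $G_-$ be the law of its first nonpositive value. The following facts are classical \cite[Chs. VIII, XIII]{Asmussen}. The lower bound in (\ref{eq:lund}) uses that overshoots are at most one.

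\begin{lemma}\label{le:WH}
$G_+$ is carried by $(0,1]$ and has mass $1-q<1$, and $G_-$ is a probability measure on $(-\infty,0]$. Moreover,
\begin{gather}
\Phi=(\delta_0-G_+)(\delta_0-G_-),\qquad \Omega=q\sum_{n\ge0}G_+^n,\label{eq:WH}\\
\hat\Omega(z)=\exp\sum_{n\ge1}\frac{\E e^{z(n-S_n)^+}-1}{n}\qquad(\re z\le0),\label{eq:spitzer}\\
e^{-\eta(x+1)}\le\Omega(x,\infty)\le e^{-\eta x}\qquad(x\ge0).\label{eq:lund}
\end{gather}
\end{lemma}

Put $N=\Phi\Omega=q(\delta_0-G_-)$ and $U=\sum_{n\ge0}G_-^n$. The series converges in $\mathcal M$ because $\hat G_-(c)<1$. Thus $\Omega$, $N$ and $\Delta$ are invertible in $\mathcal M$, with
\[
\Omega^{-1}=(\delta_0-G_+)/q,\qquad N^{-1}=U/q,\qquad \Delta^{-1}=\sum_{j\ge0}\delta_{-j}.
\]
The measures $\Omega^{\pm1}$ are carried by $[0,\infty)$ and have total mass one. The measures $N^{\pm1}$ and $\Delta^{\pm1}$ are carried by $(-\infty,0]$.

\subsection{A kernel independent of the buffer size}
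Define
\begin{equation}\label{eq:H}
H=\Delta N^{-1}\Omega^{-1},\qquad H^{-1}=\Delta^{-1}\Phi\,\Omega^2 .
\end{equation}
Let $a(y)=H[-y,\infty)$ for real $y$, and let $b$ be the density of $H^{-1}$ on $(1,\infty)$. For $x,y>1$, set
\begin{equation}\label{eq:k}
k(x,y)=b(x)a(y)+\int_0^\infty b(x+t)a'(y+t)\,dt,\qquad
k_0(x,y)=k(x,y)-\frac{\theta}{1-\theta}\,b(x).
\end{equation}
Through (\ref{eq:spitzer}), these functions are determined by the laws of the sums $S_n$. The next lemma shows that they are well defined.

\begin{lemma}\label{le:k}
The function $a$ is bounded. It is locally absolutely continuous on $(1,\infty)$, with $\sup_{y\ge1}\int_y^{y+1}|a'|<\infty$. The density $b$ exists and has a version with $|b(x)|\le Ce^{-\eta x}$. Consequently $|k(x,y)|+|k_0(x,y)|\le Ce^{-\eta x}$.
\end{lemma}

\begin{IEEEproof}
The renewal measure $U$ gives mass at most $U[-1,0]$ to any interval of length one. We have $H=q^{-2}\Delta U(\delta_0-G_+)$ and $(\Delta U)[-y,\infty)=U[-y,1-y)$. Hence $a$ is bounded, and $|H|$ is uniformly bounded on unit intervals. Since $F$ has a density, so do $G_\pm$. Thus $H$ is absolutely continuous apart from atoms at $0$ and $-1$, which proves the claims on $a$.

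Restricting $\delta_0-G_+=U-FU$ to $(0,\infty)$ gives $G_+\le F\,(U|_{[-1,0]})$. By (A2), $G_+^2$ therefore has a bounded density, carried by $[0,2]$. Since $\Omega=q\delta_0+qG_++G_+^2\Omega$, the density of $\Omega$ at $x>1$ is at most $C\,\Omega[x-2,\infty)\le Ce^{-\eta x}$. Finally, $H^{-1}=(\Delta^{-1}N)\Omega$, where $\Delta^{-1}N$ is carried by $(-\infty,0]$ and $\int e^{\eta x}|\Delta^{-1}N|(dx)\le2/(1-e^{-\eta})$. This gives the bound on $b$. The bounds on the kernels follow by splitting the integral in (\ref{eq:k}) into unit intervals.
\end{IEEEproof}

\section{Queueing Model Formulation: Finite-Buffer Case}\label{sec:fin}
Let $Y_n=Q_n-\mathbf 1\{Q_n>K\}$, so that $Y_n+1$ is the backlog after the admission decision. Started from an empty buffer, $Y_n$ is a Markov chain on $[0,K]$. In one step it adds $1-s_n$, then moves a negative result to $0$ and lowers a result above $K$ by one.

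Since $\E s>1$, we have $\Pr\{s>1+\epsilon\}>0$ for some $\epsilon>0$. A run of $\lceil K/\epsilon\rceil$ such blocks takes every state to $0$. By Doeblin's argument, the chain has a unique stationary law $B$, and every invariant finite signed measure of total mass zero vanishes. The ergodic theorem gives $P_K=(BF)(K,\infty)$.

\subsection{Stationary Queue Length Distribution}
\begin{theorem}\label{th:law}
Assume (A1), (A2) and $K\ge1$. The equation
\begin{equation}\label{eq:u}
u(x)=b(x)+\int_K^\infty k(x,y)u(y)\,dy,\qquad x>K,
\end{equation}
has exactly one solution with $e^{\eta x}u(x)$ bounded. This solution satisfies $P_K=\int_K^\infty u$, and for $x\ge0$,
\begin{equation}\label{eq:B}
B[0,x]=\int_{[0,x]}\Big(1+\int_K^\infty u(y)\,a(y+t-x)\,dy\Big)\Omega(dt).
\end{equation}
The stationary backlog has $\Pr\{Q\le x\}=\int\Pr\{s\ge y+1-x\}B(dy)$ for $x\ge0$.
\end{theorem}

\begin{IEEEproof}
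\emph{Step 1: balance.} Let $X$ be any finite signed measure on $[0,K]$, and let $L=(XF)|_{(K,\infty)}$. Then $L$ is carried by $(K,K+1]$. As $K\ge1$, $\delta_{-1}L$ is carried by $(0,K]$. One step of the chain turns $X$ into a measure on $[0,K]$ that has the same mass and equals $XF-\Delta L$ on $(0,\infty)$. Therefore
\begin{equation}\label{eq:bal}
X\text{ is invariant}\iff X\Phi+\Delta L\text{ is carried by }(-\infty,0].
\end{equation}

\emph{Step 2: existence.} Take $X=B$, and put $M=L\Omega$ and $\Lambda=(B\Phi+\Delta L)N^{-1}$. The measure $M$ is carried by $(K,\infty)$ and has mass $P_K$. It has a density $u$, because $F$ has one. By (\ref{eq:bal}), $\Lambda$ is carried by $(-\infty,0]$. The definitions give
\begin{equation}\label{eq:two}
B\Omega^{-1}=\Lambda-MH,\qquad BN\Delta^{-1}=\Lambda H^{-1}-M .
\end{equation}
The measure $B\Omega^{-1}$ is carried by $[0,\infty)$ and has mass one. So the first identity yields
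\begin{equation}\label{eq:Lam}
\Lambda=(MH)|_{(-\infty,0)}+\big(1+(MH)[0,\infty)\big)\delta_0 .
\end{equation}
Here $(MH)[0,\infty)=\int_K^\infty u(y)a(y)dy$, and the density of $MH$ at $-t<0$ is $\int_K^\infty u(y)a'(y+t)dy$.

The measure $BN\Delta^{-1}$ is carried by $(-\infty,K]$. So the second identity yields $M=(\Lambda H^{-1})|_{(K,\infty)}$. Inserting (\ref{eq:Lam}) gives (\ref{eq:u}) almost everywhere, with Fubini's theorem justified by Lemma \ref{le:k}. Take the right side of (\ref{eq:u}) as the version of $u$. Then $e^{\eta x}u(x)$ is bounded.

The first identity in (\ref{eq:two}) also gives, for $x\ge0$,
\[
(B\Omega^{-1})[0,x]=1+(MH)(x,\infty)=1+\int_K^\infty u(y)a(y-x)dy .
\]
Convolution with $\Omega$ proves (\ref{eq:B}). The law of $Q$ follows from $Q_{n+1}=(Y_n+1-s_n)^+$.

\emph{Step 3: uniqueness.} Now let $u$ solve the homogeneous equation, with $e^{\eta x}u(x)$ bounded. Let $M\in\mathcal M$ have density $u$ on $(K,\infty)$, and define $\Lambda$ by (\ref{eq:Lam}) without the term $1$. The equation says that $\Lambda H^{-1}-M$ is carried by $(-\infty,K]$. Put
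\[
X=(\Lambda-MH)\Omega=(\Lambda H^{-1}-M)\Delta N^{-1},\qquad L=M\Omega^{-1}.
\]
By the first expression, $X$ is a finite signed measure on $[0,\infty)$ of mass zero. By the second, it is carried by $(-\infty,K]$. Also, $L$ is carried by $(K,\infty)$, and
\begin{equation}\label{eq:back}
X\Phi+\Delta L=\Lambda N .
\end{equation}
Hence $L=\Delta^{-1}(\Lambda N-X\Phi)$ vanishes on $(K+1,\infty)$. Restricting (\ref{eq:back}) to $(K,\infty)$ now gives $L=(XF)|_{(K,\infty)}$. Since $\Lambda N$ is carried by $(-\infty,0]$, (\ref{eq:bal}) shows that $X$ is invariant. Its mass is zero, so $X=0$. Then $L=0$ and $M=0$, and the homogeneous equation gives $u=0$ everywhere.
\end{IEEEproof}

\subsection{Packet Delay}
\begin{proposition}\label{pr:delay}
Suppose that each block delivers its service at constant speed. Under the assumptions of Theorem \ref{th:law}, the average delay of an admitted packet, in blocks, is
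\begin{equation}
\frac1{1-P_K}\int\sum_{j\ge0}\E\min\Big\{1,\frac{(y+1-j)^+}{s}\Big\}\,B(dy).
\end{equation}
\end{proposition}

\begin{IEEEproof}
After a fraction $t$ of block $n$, the number of unfinished packets is $\sum_{j\ge0}\mathbf 1\{Y_n+1-ts_n>j\}$. Integrate over $t\in[0,1]$, use the independence of $Y_n$ and $s_n$, and apply Little's law with admission rate $1-P_K$.
\end{IEEEproof}

\subsection{Overflow Probability}
Define the Fredholm determinant
\begin{equation}\label{eq:D}
\D(K)=1+\sum_{n\ge1}\frac{(-1)^n}{n!}\int_{(K,\infty)^n}\det[k(x_i,x_j)]_{i,j=1}^n\,dx_1\cdots dx_n,
\end{equation}
and define $\D_0(K)$ in the same way from $k_0$. We use two facts from Fredholm's theory of bounded kernels on a finite measure space \cite{Fredholm}. The determinant vanishes exactly when the homogeneous equation has a nonzero bounded solution, and it is multiplicative under composition.

\begin{theorem}\label{th:main}
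Assume (A1) and (A2). For every $K\ge1$ we have $\D(K)>0$ and
\begin{equation}\label{eq:main}
P_K=\frac{1-\theta}{\theta}\left(\frac{\D_0(K)}{\D(K)}-1\right).
\end{equation}
The $n$-th term of either series is at most $n^{n/2}(Ce^{-\eta K})^n/n!$ in absolute value.
\end{theorem}

\begin{IEEEproof}
By Lemma \ref{le:k}, $e^{\eta x}k(x,y)$ is a bounded kernel on $(K,\infty)$ with the finite measure $e^{-\eta y}dy$, and (\ref{eq:D}) is its determinant. The same holds for $k_0$. Hadamard's inequality gives the bound on the terms.

The uniqueness in Theorem \ref{th:law} shows that $\D(K)\ne0$ for all real $K\ge1$. Since $\D$ is real, continuous and tends to $1$ at infinity, it is positive.

Let $\lambda=\theta/(1-\theta)$, and let $u\otimes1$ be the operator with kernel $(x,y)\mapsto u(x)$. Equation (\ref{eq:u}) gives, pointwise for the kernels,
\[
(\mathrm{Id}-k)(\mathrm{Id}+\lambda\,u\otimes1)=\mathrm{Id}-k+\lambda\,b\otimes1=\mathrm{Id}-k_0 .
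\]
The second factor has determinant $1+\lambda\int_K^\infty u=1+\lambda P_K$. Thus $\D_0=(1+\lambda P_K)\D$, which is (\ref{eq:main}).
\end{IEEEproof}

\begin{corollary}\label{co:low}
If $s$ is exponential with mean $1/\theta>1$ and $K\ge1$ is an integer, then $\D_0(K)=1$ and $\D(K)=1-\theta\varphi_K$. Hence (\ref{eq:main}) reduces to (\ref{eq:DF}).
\end{corollary}

\begin{IEEEproof}
The preceding proofs use only (A1) and (A2), so they apply to this service law. Here $\Omega$ is the $M/D/1$ waiting time law with unit service time. The ceiling of the waiting time is the number in the system, so $q=1-\theta$ and $\Omega(K,\infty)=\varphi_K$ by \cite{DF}.

By memorylessness, $G_-=\delta_{-1}F$ is the law of $-s$, and $U=\delta_0+\theta\,dx|_{(-\infty,0)}$. Thus $H=q^{-1}\Delta U\Omega^{-1}$ is carried by $[-1,1]$ and has mass $\theta/(1-\theta)$. So $a=\theta/(1-\theta)$ on $(1,\infty)$, $k_0=0$, and $k$ has rank one.

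Also $N=q(\Delta+\delta_{-1}\Phi)$, so $H^{-1}=q\Omega+q\delta_{-1}\Delta^{-1}N$. The last term vanishes on $(0,\infty)$. Hence $\int_K^\infty b=(1-\theta)\varphi_K$ and $\D=1-\theta\varphi_K$.
\end{IEEEproof}

\section{Rayleigh and Nakagami Channels at Arbitrary SNR}\label{sec:ray}
In this section $\gamma$ is gamma distributed with real shape $m\ge1$, and $\mu=m/\rho$. Then $\hat\Phi$ is the entire function
\begin{equation}\label{eq:char}
\hat\Phi(z)=1-\frac{e^{z+\mu}}{\Gamma(m)}\int_\mu^\infty(t/\mu)^{-z/r}(t-\mu)^{m-1}e^{-t}dt .
\end{equation}
For Rayleigh fading ($m=1$), it is
\[
\hat\Phi(z)=1-e^{z+1/\rho}\rho^{-z/r}\,\Gamma(1-z/r,\,1/\rho),
\]
where $\Gamma(\cdot,\cdot)$ is the upper incomplete gamma function.

\subsection{The Characteristic Zeros}
For nonreal $z$ with $0\le\re z\le\eta$, we have $|\hat F(z)|<\hat F(\re z)\le1$. So the only zeros of $\hat\Phi$ in this strip are $0$ and $\eta$, and both are simple by strict convexity. Let $\mathcal Z$ be the set of zeros with $\re z\ge\eta$, and $\mathcal W$ the set of zeros with $\re z\le0$.

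\begin{lemma}\label{le:zeros}
In every horizontal strip, $|\hat\Phi(z)|\to\infty$ as $|\re z|\to\infty$. With finitely many exceptions, the zeros are simple and consist of sequences $\zeta_n^+\in\mathcal Z$, $\zeta_n^-\in\mathcal W$ and their conjugates, where
\begin{align*}
&\zeta_n^+=2\pi in+m\ln n+O(1), &&|\hat\Phi'(\zeta_n^+)|\to1,\\
&\re\zeta_n^-\sim-\frac{\pi^2rn}{\ln^2n},\quad|\zeta_n^-|\sim\frac{2\pi rn}{\ln n}, &&|\hat\Phi'(\zeta_n^-)|\sim\frac{\ln n}{r}.
\end{align*}
There are arbitrarily large $T$ with $|\hat\Phi(x\pm iT)|\ge1/4$ for all $x\ge c$, and arbitrarily large $T$ with the same bound for all $x\le c$.
\end{lemma}

The proof is in the Appendix.

\begin{lemma}\label{le:prod}
The entire function $\Pi=(1-\hat G_+)/q$, which continues $1/\hat\Omega$, satisfies
\[
\Pi(z)=e^{z/2}\prod_{\zeta\in\mathcal Z}(1-z/\zeta),
\]
where zeros are repeated by multiplicity and ordered by modulus.
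\end{lemma}

\begin{IEEEproof}
For $\re z\le0$ we have $|\hat G_+(z)|<1$. For $\re z>0$ we have $\hat\Phi=\Pi\hat N$ with $\hat N\ne0$. So $\Pi$ has exactly the zeros $\mathcal Z$, with the same multiplicities. Since $\hat G_+(\eta)=1$,
\[
\frac{\Pi(z)}{z-\eta}=\int_0^1e^{zx}p(x)\,dx,\qquad p(x)=-\frac1q\int_{(x,1]}e^{\eta(y-x)}G_+(dy).
\]
Because $G_+\ge F|_{(0,1]}$, we have $p<0$ on $(0,1)$. Titchmarsh's theorem \cite{Titchmarsh} applies to the transform of any integrable function whose support has convex hull $[0,1]$ and whose integral is nonzero. It states that the transform equals its value at $0$ times $e^{z/2}\prod(1-z/\zeta)$, the product running over its zeros in order of modulus. This proves the lemma.
\end{IEEEproof}

\subsection{Overflow Probability}
Define the meromorphic function
\begin{equation}\label{eq:sigma}
\sigma(z)=\frac{e^z-1}{z\,\hat\Phi(z)}\prod_{\zeta\in\mathcal Z}\Big(1-\frac z\zeta\Big)^2 .
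\end{equation}
For simple zeros $w\in\mathcal W$ and $z\in\mathcal Z$, put
\[
\alpha_w=\operatorname{Res}_w\sigma,\qquad \beta_z=\operatorname{Res}_z(1/\sigma).
\]
In particular, $\alpha_0=1/\hat\Phi'(0)=\theta/(1-\theta)$.

Let $\alpha$ and $\beta$ be the complex measures with these point masses. At a multiple zero, if there is one, use instead $\sigma(w)dw/(2\pi i)$ or $dz/(2\pi i\sigma(z))$ on a small positively oriented circle around it. The circles are chosen inside $\re w<0$ or $\re z>\eta$. Thus $\re(z-w)\ge\eta$ on the supports. Define $\tau_0=1$ and
\begin{align}
\tau_n(K)&=\frac1{n!^2}\int\Big(\det\Big[\frac1{z_i-w_j}\Big]_{i,j=1}^n\Big)^2\prod_{i=1}^ne^{-K(z_i-w_i)}\beta(dz_i)\alpha(dw_i),\label{eq:tau}\\
\varepsilon_K&=\iint\frac{|e^{-K(z-w)}|}{|z-w|^2}\,|\beta|(dz)\,|\alpha|(dw).\label{eq:eps}
\end{align}
Let $\tau_n^0$ be $\tau_n$ with the atom of $\alpha$ at $0$ removed.

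\begin{theorem}\label{th:series}
For Nakagami-$m$ fading with $m\ge1$, every $\rho>0$, $0<\theta<1$ and $K\ge1$,
\begin{equation}\label{eq:series}
\D(K)=\sum_{n\ge0}\tau_n(K),\qquad \D_0(K)=\sum_{n\ge0}\tau_n^0(K).
\end{equation}
All sums and integrals converge absolutely, with $|\tau_n|,|\tau_n^0|\le\varepsilon_K^n/n!$ and $\varepsilon_K\le\varepsilon_1e^{-\eta(K-1)}<\infty$. Discarding any set of zeros from $\alpha$ and $\beta$ changes either series by at most $\varepsilon'e^{\varepsilon_K}$, where $\varepsilon'$ is the part of (\ref{eq:eps}) from pairs containing a discarded zero.

When all zeros are simple, (\ref{eq:main}) and (\ref{eq:series}) read
\begin{equation}\label{eq:subsets}
P_K=-\frac{1-\theta}{\theta}\,\frac{\sum_{I,J:\,0\in J}t(I,J)}{\sum_{I,J}t(I,J)},\qquad
t(I,J)=\Big(\det\Big[\frac1{z-w}\Big]_{z\in I,\,w\in J}\Big)^2\prod_{z\in I}\beta_ze^{-Kz}\prod_{w\in J}\alpha_we^{Kw},
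\end{equation}
where $I\subset\mathcal Z$ and $J\subset\mathcal W$ are finite sets of equal size and $t(\emptyset,\emptyset)=1$.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: residues.} By Lemma \ref{le:prod},
\begin{equation}\label{eq:sig2}
\sigma=\frac{(1-e^{-z})\Pi^2}{z\hat\Phi},\qquad
\frac1\sigma=\frac{z\hat N^2}{(1-e^{-z})\hat\Phi}\quad(\re z>0).
\end{equation}
In particular, $\sigma=\hat H/z$ on $\re z=c$. The function $\Pi$ is bounded on $\re z\le c$, and $\hat N$ is bounded on $\re z\ge c$. So Lemma \ref{le:zeros} gives
\begin{equation}\label{eq:res}
|\alpha_we^{w}|=O(1/n)\ \text{ at }w=\zeta_n^-,\qquad
|\beta_z|=O(n),\ \ |e^{-z}|=O(n^{-m})\ \text{ at }z=\zeta_n^+ .
\end{equation}

\emph{Step 2: the kernel.} The tails of $H$ and $H^{-1}$ are locally of bounded variation and are integrable against $e^{cx}dx$. At the continuity points $y>1$ and $x>1$, Laplace inversion with symmetric limits gives
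\[
a(y)=\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}\sigma(z)e^{zy}dz,\qquad
\int_x^\infty b=\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}\frac{e^{-zx}}{z^2\sigma(z)}dz .
\]
Close the first contour to the left and the second to the right, along the half-lines of Lemma \ref{le:zeros}. For fixed $T$, the distant vertical sides contribute nothing in the limit. By (\ref{eq:sig2}), the integrands on the horizontal sides are $O(e^{(y-1)\re z}/T)$ and $O(e^{-x\re z}/T)$, so these sides contribute $O(1/T)$. Hence
\[
a(y)=\int e^{wy}\alpha(dw),\qquad \int_x^\infty b=-\int z^{-2}e^{-zx}\beta(dz).
\]
Fix $K>1$. By (\ref{eq:res}) and Lemma \ref{le:zeros},
\begin{equation}\label{eq:abs}
\int(1+|w|)|e^{Kw}|\,|\alpha|(dw)<\infty,\qquad \int|z^{-1}e^{-Kz}|\,|\beta|(dz)<\infty .
\end{equation}
So both expansions can be differentiated termwise on $[K,\infty)$. We take the resulting continuous version of $b$, which does not affect (\ref{eq:D}). Substituting in (\ref{eq:k}) and using $\frac1z\big(1+\frac w{z-w}\big)=\frac1{z-w}$, we get
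\begin{equation}\label{eq:kser}
k(x,y)=-\iint\frac{e^{-zx+wy}}{z-w}\,\beta(dz)\alpha(dw).
\end{equation}
The same algebraic identity gives $|z-w|^{-1}\le(1+|w|/\eta)/|z|$. By (\ref{eq:abs}), the integral of the absolute value in (\ref{eq:kser}) is then $O(e^{-\eta x})$, uniformly in $x,y\ge K$. The atom at $w=0$ contributes $\alpha_0b(x)$, so removing it gives $k_0$.

\emph{Step 3: the determinants for $K>1$.} Recall Andr\'eief's identity, the integral form of the Cauchy--Binet formula:
\[
\det\Big[\int f_ig_j\Big]=\frac1{n!}\int\det[f_i(x_l)]\det[g_j(x_l)] .
\]
Applying it twice to (\ref{eq:kser}) gives
\[
\det[k(x_i,x_j)]=\frac{(-1)^n}{n!^2}\int\det[e^{-z_ix_l}]\det\Big[\frac1{z_i-w_j}\Big]\det[e^{w_jx_l}]\prod_i\beta(dz_i)\alpha(dw_i).
\]
Apply it once more in the variables $x_l$, using $\int_K^\infty e^{-(z-w)x}dx=e^{-K(z-w)}/(z-w)$. Step 2 justifies the interchange of integrals. It follows that the $n$-th term of (\ref{eq:D}) equals $\tau_n(K)$. Likewise, the $n$-th term of $\D_0$ equals $\tau_n^0(K)$.

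\emph{Step 4: bounds, and the case $K=1$.} Since $m\ge1$, (\ref{eq:res}) shows that $|e^{-z}|\,|\beta|(dz)$ has uniformly bounded mass on horizontal strips of height one. Also $\re(z-w)\ge\eta+|\re w|$. Therefore
\[
\int\frac{|e^{-z}|}{|z-w|^2}\,|\beta|(dz)\le\frac{C}{1+|\re w|},\qquad
\varepsilon_1\le C+C\sum_{n\ge2}\frac{\ln^2n}{n^2}<\infty .
\]
The bound $\varepsilon_K\le\varepsilon_1e^{-\eta(K-1)}$ follows from $\re(z-w)\ge\eta$.

Put $\chi_z(w)=|e^{-K(z-w)}|^{1/2}/(z-w)$, regarded as an element of $L^2(|\alpha|)$. Take absolute values in (\ref{eq:tau}) and integrate over the $w_j$ by Andr\'eief's identity. By Hadamard's inequality for Gram matrices, the result is
\[
\frac1{n!}\int\det[\langle\chi_{z_i},\chi_{z_j}\rangle]\prod_i|\beta|(dz_i)
\le\frac1{n!}\int\prod_i\|\chi_{z_i}\|^2\,|\beta|(dz_i)=\frac{\varepsilon_K^n}{n!}.
\]
The same bound holds for $\tau_n^0$. Dominated convergence as $K\downarrow1$ now extends (\ref{eq:series}) to $K=1$.

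Write $\varepsilon'=\varepsilon_a+\varepsilon_b$, where $\varepsilon_a$ comes from pairs with $z$ discarded, and $\varepsilon_b$ from pairs with $z$ retained and $w$ discarded. The last display bounds the part of $\tau_n$ with some discarded $z_i$ by $n\varepsilon_a\varepsilon_K^{n-1}/n!$. With the roles of $z$ and $w$ exchanged, it bounds the remaining discarded part by $n\varepsilon_b\varepsilon_K^{n-1}/n!$. Summing over $n$ gives $\varepsilon'e^{\varepsilon_K}$.

Finally, suppose that all zeros are simple. Terms of (\ref{eq:tau}) with a repeated point vanish, and each pair $(I,J)$ occurs $n!^2$ times. This gives (\ref{eq:subsets}).
\end{IEEEproof}

\subsection{Comparison with the Low SNR Formula}
Evaluate (\ref{eq:DF}) at the true load $\theta=R/C_e$. Its decay rate is the positive root $\eta_0$ of $e^{\eta_0}=1+\eta_0/\theta$. Related comparisons for queues with Poisson input or exponential service appear in \cite{MS}.

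\begin{theorem}\label{th:compare}
For Nakagami-$m$ fading with $m\ge1$, every $\rho>0$, $0<\theta<1$ and integer $K\ge1$, we have $P_K\le P_K^{\rm low}$. Moreover $\eta>\eta_0$, and
\begin{equation}\label{eq:ratio}
\frac{P_K^{\rm low}}{P_K}\ge\theta\,e^{-\eta_0(K+1)}\big(e^{\eta(K-1/2)}-1\big).
\end{equation}
\end{theorem}

\begin{IEEEproof}
The gain $\gamma$ has a nondecreasing hazard rate, and $x\mapsto(e^{rx}-1)/\rho$ is increasing and convex. So $s$ has a nondecreasing hazard rate. Two standard consequences are the following \cite{SS}. First, for each $t\ge0$, the residual $s-t$ given $s\ge t$ is stochastically smaller than $s$. Second, $s$ is smaller in the convex order than an exponential variable $s^\circ$ of the same mean.

Let $A$ be the backlog just after an admission, and let $Z=\min(A,K)$. The next admission follows the first block at whose end the accumulated service is at least $A-Z$. Call the excess $\xi$. The unused service in this period is $(\xi-Z)^+$, and the next value of $Z$ is $\min\{K,1+(Z-\xi)^+\}$. Given the past, the law of $\xi$ is a mixture of residual laws of $s$. Hence, conditionally on the past,
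\begin{equation}\label{eq:icx}
\E g(\xi)\le\E g(s^\circ)\quad\text{for every nondecreasing convex }g,
\end{equation}
with equality if the service is exponential.

Define $v_0=0$ and
\[
g_n(x)=(-x)^++v_n(\min\{K,1+x^+\}),\qquad v_{n+1}(z)=\E g_n(z-s^\circ).
\]
If $v_n$ is convex with slopes in $[-1,0]$, then so is $g_n$: its slope is $-1$ for $x<0$, $v_n'(1+x)$ for $0<x<K-1$, and $0$ afterwards. The property passes to $v_{n+1}$. Thus $\xi\mapsto g_n(Z-\xi)$ is nondecreasing and convex for every $n$. By (\ref{eq:icx}) and induction, the expected unused service over $n$ periods is at most $v_n(Z)$, with equality for exponential service.

Let $t_n$ be the number of blocks in these periods. Wald's identity and conservation of data give
\[
\E t_n/\theta=n+\E[\text{unused service}]+O(1),
\]
where the last term is at most $K$ in absolute value. Now $t_n/n\to1/(1-P_K)$ almost surely. The convergence also holds in mean, since no period exceeds the time needed to accumulate one unit of service, which has a finite second moment. Comparing the two systems and using Corollary \ref{co:low} gives $P_K\le P_K^{\rm low}$.

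The laws of $s$ and $s^\circ$ differ, and $e^{-\eta_0x}$ is strictly convex. So the convex order gives $\hat F(\eta_0)<\E e^{\eta_0(1-s^\circ)}=1$, that is, $\eta_0<\eta$.

For (\ref{eq:ratio}), let $V=(s-Y-1)^+$ be the unused service of a stationary block, so that $\E V=1/\theta-1+P_K$. By (\ref{eq:bal}) with $X=B$, the measure $B\Phi+\Delta L$ equals $\delta_0$ minus the law of $-V$. Taking transforms at $\eta$ gives
\[
(1-e^{-\eta})e^{\eta K}P_K\le(1-e^{-\eta})\hat L(\eta)=\E[1-e^{-\eta V}]\le\eta(1/\theta-1+P_K).
\]
Since $(1-e^{-\eta})/\eta\ge e^{-\eta/2}$, it follows that
\begin{equation}\label{eq:upper}
P_K\le\frac{1-\theta}{\theta\,(e^{\eta(K-1/2)}-1)} .
\end{equation}
On the other hand, (\ref{eq:lund}) gives $P_K^{\rm low}\ge(1-\theta)\varphi_K\ge(1-\theta)e^{-\eta_0(K+1)}$. Dividing proves (\ref{eq:ratio}).
\end{IEEEproof}

\section{Numerical Results}\label{sec:num}
We illustrate the error of the low SNR approximation for Rayleigh fading, where $C_e=We^\mu\Gamma(0,\mu)$. At each SNR we choose $r=-\ln(\mu e^\mu\Gamma(0,\mu))$, for which (\ref{eq:char}) gives $\eta=r$ exactly. The last two columns below come from the bounds (\ref{eq:upper}) and (\ref{eq:ratio}), not from a numerical summation of (\ref{eq:series}).

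\begin{center}
\begin{tabular}{rcccccc}
\hline
SNR & $\theta$ & $\eta$ & $\eta_0$ & $K$ & $P_K$ at most & $P_K^{\rm low}/P_K$ at least\\
\hline
$-10$ dB & $0.963$ & $0.0881$ & $0.0757$ & $200$ & $9.0\times10^{-10}$ & $10$\\
$0$ dB & $0.867$ & $0.517$ & $0.279$ & $30$ & $3.7\times10^{-8}$ & $600$\\
$10$ dB & $0.795$ & $1.602$ & $0.442$ & $10$ & $6.4\times10^{-8}$ & $2\times10^4$\\
\hline
\end{tabular}
\end{center}

Even at $-10$ dB, the approximation can overstate a small overflow probability by an order of magnitude.

\section{Conclusion}\label{sec:con}
An exact overflow formula does not require memoryless service. For i.i.d. block fading under (A1) and (A2), two determinants built from the infinite-buffer queue give the overflow probability at every SNR and every $K\ge1$. For Rayleigh and Nakagami fading with $m\ge1$, they are series over the zeros of an explicit function. Correlated blocks, and rates at or above ergodic capacity, are not covered here.

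\appendices
\section{Proof of Lemma \ref{le:zeros}}
Write $\omega=v+iT$ with $v\ge0$. We study $\Psi(\omega)=\hat\Phi(\omega)$ (the right case) and $\Psi(\omega)=\hat\Phi(-r\omega)$ (the left case). By conjugate symmetry, we may take $T\ge0$. In each case we find an analytic function $h$ such that
\begin{equation}\label{eq:approx}
\Psi=1-e^{h}+O\big((1+|e^h|)/T\big)\qquad(T\to\infty),
\end{equation}
uniformly in $v\ge0$.

\textit{A. The right half-plane}

The density of $s$ is
\[
f(x)=\frac{r\mu^m}{\Gamma(m)}e^{rx}(e^{rx}-1)^{m-1}e^{-\mu(e^{rx}-1)}.
\]
It equals $x^{m-1}$ times a smooth function whose value at $0$ is $d_0=(r\mu)^m/\Gamma(m)$. Subtract a finite sum $\sum_{j\ge0}d_jx^{m-1+j}e^{-x}$, chosen so that the remainder and its first $\lceil m\rceil+1$ derivatives vanish at $0$. These derivatives are integrable. Integration by parts shows that the Laplace transform of the remainder is $O(|\omega|^{-m-1})$. The subtracted terms have transforms $d_j\Gamma(m+j)(\omega+1)^{-m-j}$. Therefore
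\begin{equation}\label{eq:right}
\hat F(\omega)=e^\omega(r\mu/\omega)^m\big(1+O(1/|\omega|)\big)\qquad(v\ge0,\ |\omega|\to\infty).
\end{equation}
This is (\ref{eq:approx}) with $h(\omega)=\omega-m\ln(\omega/(r\mu))$. It also shows that $|\Psi|\to\infty$ as $v\to\infty$ with $T$ bounded. In this case,
\begin{equation}\label{eq:hr}
h'=1+O(1/T),\qquad \re h(iT)=-m\ln T+O(1).
\end{equation}

\textit{B. The left half-plane}

By (\ref{eq:char}),
\[
\hat F(-r\omega)=\frac{e^{\mu-r\omega}\mu^{-\omega}}{\Gamma(m)}\,\mathcal I(\omega),\qquad
\mathcal I(\omega)=\int_\mu^\infty t^{\omega+m-1}(1-\mu/t)^{m-1}e^{-t}dt .
\]
Expand $(1-x)^{m-1}=\sum_jc_jx^j$, where $c_0=1$ and $\sum|c_j|<\infty$ because $m\ge1$. Then $\mathcal I=\sum_jc_j\mu^j\Gamma(\omega+m-j,\mu)$. For nonreal $p$,
\[
\Gamma(p,\mu)=\Gamma(p)-\mu^p\sum_{l\ge0}\frac{(-\mu)^l}{l!\,(p+l)} .
\]
When $\im p=T$, the last sum is at most $e^\mu/T$ in modulus. Also $|\Gamma(\omega+m-j)|\le T^{-j}|\Gamma(\omega+m)|$. So for $T\ge2\mu$,
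\[
\mathcal I(\omega)=\Gamma(\omega+m)\big(1+O(1/T)\big)+O(\mu^v/T).
\]
This is (\ref{eq:approx}) with $h(\omega)=\mu-(r+\ln\mu)\omega+\ln\Gamma(\omega+m)-\ln\Gamma(m)$. Stirling's formula gives
\begin{equation}\label{eq:hl}
h'=\ln|\omega|+O(1),\qquad \re h(iT)=-\pi T/2+O(\ln T).
\end{equation}

For bounded $T$, use $|\mathbf 1\{t>\mu\}(1-\mu/t)^{m-1}-1|\le m\mu/t$. It gives $\mathcal I=\Gamma(\omega+m)+O(\Gamma(v+m-1))$. As $|\Gamma(\omega+m)|\sim\Gamma(v+m)$, we again have $|\Psi|\to\infty$ when $v\to\infty$. This proves the first assertion of the lemma. In particular, each horizontal strip contains finitely many zeros.

\textit{C. Counting the zeros}

In both cases, $\re h'\ge1/2$ for large $T$, and $\im h'/\re h'\to0$ uniformly in $v\ge0$ as $T\to\infty$. Also $\re h(iT)\to-\infty$. So for large $T$ there is exactly one $v(T)>0$ with $\re h(v(T)+iT)=0$. Along this curve, implicit differentiation gives
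\begin{equation}\label{eq:curve}
\frac{d}{dT}\im h=\frac{|h'|^2}{\re h'}\ge\frac12 .
\end{equation}
For large $n$, let $T_n$ be the height at which $h=(2n+1)\pi i$ on the curve. We claim that on the half-line $T=T_n$, $v\ge0$,
\begin{equation}\label{eq:sep}
|1-e^h|\ge(1+|e^h|)/3 .
\end{equation}
Where $|\re h|\ge1$, this holds because $\tanh(1/2)>1/3$. Where $|\re h|\le1$, we have $\im h=(2n+1)\pi+o(1)$, since $\im h'/\re h'\to0$. There $\re e^h<0$, and (\ref{eq:sep}) follows.

Inequality (\ref{eq:sep}) also holds for $T_{n-1}\le T\le T_n$ when $v=0$ or $v$ is sufficiently large. Between these heights, $1-e^h$ has exactly one zero, the point of the curve where $h=2n\pi i$, and this zero is simple. By (\ref{eq:approx}) and Rouch\'e's theorem, $\Psi$ has exactly one zero $\omega_n$ there, which is also simple.

Equations (\ref{eq:approx}) and (\ref{eq:sep}) give $|\Psi|\ge1/4$ on the half-lines $T=T_n$ for large $n$. On $0\le\re z\le c$, (\ref{eq:right}) gives $\hat\Phi(z)\to1$ as $|\im z|\to\infty$. Together these prove the last assertion of the lemma.

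\textit{D. Locations and derivatives}

By (\ref{eq:approx}), $e^{h(\omega_n)}=1+O(1/T_n)$. Hence $\re\omega_n=v(\im\omega_n)+o(1)$.

In the right case, (\ref{eq:hr}) gives $v(T)=m\ln T+O(1)$. Since $\im h=T+O(1)$, we have $T_n=2\pi n+O(1)$.

In the left case, (\ref{eq:hl}) first gives $v(T)=O(T/\ln T)$. So $h'\sim\ln T$ for $0\le v\le v(T)$, and $v(T)\sim\pi T/(2\ln T)$. By (\ref{eq:curve}), $T_n\ln T_n\sim2\pi n$. Thus $T_n\sim2\pi n/\ln n$ and $\re\omega_n\sim\pi^2n/\ln^2n$.

On the disc of radius $1/|h'(\omega_n)|$ around $\omega_n$, the function $e^h$ is bounded uniformly in $n$. The analytic error term in (\ref{eq:approx}) is therefore $O(1/T_n)$ on this disc. By Cauchy's estimate, its derivative at the center is $O(|h'(\omega_n)|/T_n)$, so $\Psi'(\omega_n)\sim-h'(\omega_n)$. Taking $\zeta_n^+=\omega_n$ in the right case and $\zeta_n^-=-r\omega_n$ in the left case completes the proof. \hfill$\blacksquare$

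\begin{thebibliography}{99}
\bibitem{Shannon} C. E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol. 27, 1948.
\bibitem{GV} A. J. Goldsmith and P. P. Varaiya, ``Capacity of fading channels with channel side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, 1997.
\bibitem{OSW} L. H. Ozarow, S. Shamai, and A. D. Wyner, ``Information theoretic considerations for cellular mobile radio,'' \emph{IEEE Trans. Veh. Technol.}, vol. 43, 1994.
\bibitem{WN} D. Wu and R. Negi, ``Effective capacity: A wireless link model for support of quality of service,'' \emph{IEEE Trans. Wireless Commun.}, vol. 2, 2003.
\bibitem{ALB} H. Al-Zubaidy, J. Liebeherr, and A. Burchard, ``Network-layer performance analysis of multihop fading channels,'' \emph{IEEE/ACM Trans. Netw.}, vol. 24, 2016.
\bibitem{SJ} F. Sun and Y. Jiang, ``Towards a calculus for wireless networks,'' arXiv:1705.03714, 2017.
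\bibitem{FanEtAl} W. Fan \emph{et al.}, ``Monotone refinement of stochastic packet-delay tail bounds via exact queue dynamics,'' arXiv:2611.40841, 2026.
\bibitem{BG} R. A. Berry and R. G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{DF} Y. Dong and P. Fan, ``A queueing characterization of information transmission over block fading Rayleigh channels in the low SNR regime,'' arXiv:1403.4047, 2014.
\bibitem{Keilson} J. Keilson, ``The ergodic queue length distribution for queueing systems with finite capacity,'' \emph{J. Roy. Statist. Soc. B}, vol. 28, 1966.
\bibitem{BrunGarcia} O. Brun and J.-M. Garcia, ``Analytical solution of finite capacity $M/D/1$ queues,'' \emph{J. Appl. Probab.}, vol. 37, 2000.
\bibitem{Neuts} M. F. Neuts, \emph{Matrix-Geometric Solutions in Stochastic Models}. Johns Hopkins Univ. Press, 1981.
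\bibitem{MRS} M. Mandjes, D. Rutgers, and W. Scheinhardt, ``Exact analysis of transient behavior of finite-capacity MAP-driven queues,'' arXiv:2602.09676, 2026.
\bibitem{Stadje} W. Stadje, ``A direct approach to the $GI/G/1$ queueing system with finite capacity,'' \emph{Oper. Res.}, vol. 41, 1993.
\bibitem{Kemperman} J. H. B. Kemperman, ``A Wiener--Hopf type method for a general random walk with a two-sided boundary,'' \emph{Ann. Math. Statist.}, vol. 34, 1963.
\bibitem{GC} J. S. Geronimo and K. M. Case, ``Scattering theory and polynomials orthogonal on the unit circle,'' \emph{J. Math. Phys.}, vol. 20, 1979.
\bibitem{BO} A. Borodin and A. Okounkov, ``A Fredholm determinant formula for Toeplitz determinants,'' \emph{Integral Equations Operator Theory}, vol. 37, 2000.
\bibitem{BC} E. L. Basor and Y. Chen, ``A note on Wiener--Hopf determinants and the Borodin--Okounkov identity,'' \emph{Integral Equations Operator Theory}, vol. 45, 2003.
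\bibitem{KP} A. Kuznetsov and X. Peng, ``On the Wiener--Hopf factorization for L\'evy processes with bounded positive jumps,'' arXiv:1108.3008, 2011.
\bibitem{Asmussen} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.
\bibitem{Fredholm} I. Fredholm, ``Sur une classe d'\'equations fonctionnelles,'' \emph{Acta Math.}, vol. 27, 1903.
\bibitem{Titchmarsh} E. C. Titchmarsh, ``The zeros of certain integral functions,'' \emph{Proc. London Math. Soc.} (2), vol. 25, 1926.
\bibitem{MS} M. Miyazawa and J. G. Shanthikumar, ``Monotonicity of the loss probabilities of single server finite queues with respect to convex order of arrival or service processes,'' \emph{Probab. Engrg. Inform. Sci.}, vol. 5, 1991.
\bibitem{SS} M. Shaked and J. G. Shanthikumar, \emph{Stochastic Orders}. Springer, 2007.
\end{thebibliography}

\end{document}
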